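# TWO-SIDED BOUNDS FOR THE $L_1$-ERROR OF CARDINAL SPLINE DENSITY ESTIMATORS, UNIFORM IN THE WINDOW AND IN THE ORDER $r\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Ciesielski's spline estimator of a density on the line, built from $n$ i.i.d. observations, with equally spaced knots, window $h$ and order $r\ge2$. Put $b=h\sqrt r$. For every density $f$ the $L_1$-error is comparable, with absolute constants, to the second $L_1$-modulus of smoothness of $f$ at $b$ plus $\int\min\{f,\sqrt{f/(nb)}\}$. This holds in the mean, and also for all windows and orders at once outside an event of probability at most $C\exp\{-cn^{1/5}\}$. Krzykowski's equivalence theorem thus extends to every rate of convergence, and to windows and orders chosen from the data. For fixed $r$, the ratio of the error to its mean tends to one uniformly in the window if $\Pr\{\log|X|>t\}=O(t^{-2/3})$, and no weaker bound on the tail suffices.

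## 1. Introduction

Let $N=N^{(r)}$ be the B-spline of order $r$ with knots $0,\dots,r$, that is, the density of a sum of $r$ independent variables uniform on $[0,1]$. Throughout, $r\ge2$. For a window $h>0$ and a shift $\theta\in\mathbf R$ write
$$w=(r,h,\theta),\qquad b=b(w)=h\sqrt r,\qquad N_s(x)=N(x/h-s-\theta)\quad(s\in\mathbf Z).$$
Ciesielski's kernel (see [2]) is
$$Q(x,y)=Q_w(x,y)=h^{-1}\sum_{s\in\mathbf Z}N_s(x)N_s(y).$$
It is symmetric, has integral one in each variable, and satisfies
$$0\le Q\le1/h,\qquad Q(x,y)=0\ \text{ if }|x-y|\ge rh.\tag{1.1}$$
For a finite signed measure $\nu$ put $Q\nu(x)=\int Q(x,y)\,d\nu(y)$. Integrable functions are identified with measures. The symbol $\|\cdot\|$ denotes the $L_1$-norm, the total variation norm or the $\ell_1$-norm.

Let $X_1,X_2,\dots$ be i.i.d. with law $\mu$ and density $f$, and let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. The *spline density estimator* and its error are
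$$f_{n,w}=Q_w\mu_n,\qquad J_n(w)=\|f_{n,w}-f\|.$$

Theorem A of Krzykowski [13] concerns a fixed order, a fixed shift and nonrandom windows $h_n$. It states that the following are equivalent: $J_n\to0$ in probability for one density; $J_n\to0$ in probability, almost surely, or exponentially for all densities; $h_n\to0$ and $nh_n\to\infty$. We determine the size of $J_n(w)$ itself, for every density and for all $w$ simultaneously.

## 2. The Theorems

For $g\in L_1$ let
$$\omega(g,b)=\sup_{0<t\le b}\|g(\cdot+t)-2g+g(\cdot-t)\|,$$
and for $g\ge0$ let
$$W(g,\lambda)=\int\min\{g,\sqrt{g/\lambda}\},\qquad R_n(g,b)=\omega(g,b)+W(g,nb).$$
Unless stated otherwise, $c$ and $C$ are positive absolute constants, which may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. Variables $Y_n$ tend to zero *completely* if $\sum_n\Pr\{|Y_n|>\varepsilon\}<\infty$ for each $\varepsilon>0$.

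**Theorem B.** *There are absolute constants $c,C>0$ such that, for every density $f$ and every $n\ge1$:*

(i) *$cR_n(f,b)\le EJ_n(w)\le CR_n(f,b)$ for all $w=(r,h,\theta)$ with $r\ge2$;*

(ii) *for every $t\ge0$, with probability at least $1-C\exp\{-c(n^{1/5}+nt^2)\}$,*
$$cR_n(f,b)-t\le J_n(w)\le CR_n(f,b)+t\qquad\text{for all such }w\text{ simultaneously}.$$

**Corollary.** *Let $f$ be any density and let $\varepsilon_n>0$. Let $w_n=(r_n,h_n,\theta_n)$, $r_n\ge2$, be arbitrary random parameters, and put $b_n=h_n\sqrt{r_n}$. For each of the three modes of convergence (in probability, almost sure, complete):*

(i) *$J_n(w_n)/\varepsilon_n\to0$ if and only if $R_n(f,b_n)/\varepsilon_n\to0$ in the same mode;*

(ii) *$J_n(w_n)\to0$ if and only if $b_n+(nb_n)^{-1}\to0$ in the same mode.*

*For nonrandom $w_n$ the three modes in* (i) *are equivalent, and they imply that, for each $\varepsilon>0$ and all large $n$,*
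$$\Pr\{J_n(w_n)>\varepsilon\varepsilon_n\}\le\exp\{-c\varepsilon^2n\varepsilon_n^2\}.$$

For $r\ge2$, Theorem A is the case of nonrandom windows, constant $r_n$ and $\theta_n$, and $\varepsilon_n=1$. The order $r=1$ has to be excluded, because a histogram is unbiased for step densities on its grid.

By Theorem B, $J_n(w)/EJ_n(w)$ eventually lies between two absolute constants for all $w$, almost surely. The next theorem shows when both constants can be taken close to one.

**Theorem C.** *Fix $r\ge2$.*

(i) *If $\Pr\{\log|X_1|>t\}=O(t^{-2/3})$ as $t\to\infty$, then*
$$\sup_{h>0,\ \theta\in\mathbf R}\left|\frac{J_n(r,h,\theta)}{EJ_n(r,h,\theta)}-1\right|\to0\quad\text{completely}.$$

(ii) *There is $c_r>0$ with the following property. For every $\theta$ and every nondecreasing function $L(t)\to\infty$ there is a bounded $C^\infty$ density such that $\Pr\{\log|X_1|>t\}\le L(t)t^{-2/3}$ for large $t$ and, along a subsequence of $n$,*
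$$\Pr\left\{\sup_{n^{-1/5}/2\le h\le n^{-1/5}}\left|\frac{J_n(r,h,\theta)}{EJ_n(r,h,\theta)}-1\right|\ge c_r\right\}\to1.$$

The closest earlier work concerns convolution kernels. The model for Theorem A is due to Devroye [3]. Consistency with data-dependent windows and asymptotic bounds for the mean error are treated in [6] and [7], and the universal lower rate $n^{-2/5}$ goes back to Devroye and Penrod [8]. For nonrandom windows, $J_n/EJ_n\to1$ was studied by Devroye [4], who also applied bounded differences to $J_n$ in [5]. Bounds uniform in the window, for the supremum norm and bounded densities, are given in [10].

For a fixed kernel and a nonrandom window, an estimate like Theorem B(i) can be assembled from the usual bias and variation bounds and a strong converse inequality. The points of the present note are the independence of the order, the simultaneous bounds in Theorem B(ii) with no assumption on $f$, and the threshold in Theorem C.

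Among the ingredients, the direct estimate in Lemma 2 is Ciesielski's [2], with a constant depending on $r$. Its converse is proved by the method of iterates, known from [9] and [12]. For the related Schoenberg operator, a converse with constants depending on the degree and the mesh is in [15]. The sum $V_n$ in Lemma 3 is the one that governs the $\ell_1$-error of a discrete empirical distribution [1]. The choice of digits in Section 4 is the familiar device by which the functions $\sin ux$ shatter arbitrarily large sets.

We shall use without comment that $R_n(g,b)$ is subadditive in $g$, that $R_n(g,b)\le5\|g\|$, and that $\omega(g,b)\le b^2\|g''\|$ when $g''$ is a finite measure. For integers $k\ge1$ and reals $K\ge1$,
$$\omega(g,kb)\le k^2\omega(g,b),\qquad K^{-1/2}W(g,\lambda)\le W(g,K\lambda)\le W(g,\lambda).\tag{2.1}$$
Hence $R_n(g,a)\asymp R_n(g,b)$ for $a\le b\le2a$. The Steklov mean $\tilde g_a(x)=a^{-1}\int_{-a}^a(1-|t|/a)g(x+t)\,dt$ satisfies
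$$\|g-\tilde g_a\|\le\tfrac12\omega(g,a),\qquad a^2\|\tilde g_a''\|\le\omega(g,a).\tag{2.2}$$

The dependence on the grid will be removed by means of the bounded Lipschitz norms
$$\|\nu\|_{(a)}=\sup\Big\{\int\varphi\,d\nu:\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1/a\Big\}.$$
They are nonincreasing in $a$ and do not exceed $\|\nu\|$.

**Lemma 1.** *For every finite signed measure $\nu$ and every $K\ge1$,*
$$\|Q\nu\|\le C\|\nu\|_{(b)},\qquad\|Q\nu-\nu\|_{(Kb)}\le2K^{-1}\|\nu\|_{(b)},\qquad\|(Q\nu)'\|\le C\|\nu\|/b.$$

*Proof.* The weights $N(x-s)$, $s\in\mathbf Z$, sum to one. Under these weights $x-s-r/2$ has mean zero. Its second moment is $r/12$ if $r\ge3$, and at most $1/4$ if $r=2$. Since the density $N$ has mean $r/2$ and variance $r/12$,
$$\int Q(x,y)(y-x)\,dy=0,\qquad\int Q(x,y)(y-x)^2dy\le b^2/4.\tag{2.3}$$
By unimodality and Fourier inversion,
$$\|N'\|=2\max N\le\frac2\pi\int\Big|\frac{\sin t}t\Big|^rdt\le Cr^{-1/2}.$$
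This gives the third assertion.

Write $Q\varphi=\sum_s\alpha_sN_s$ with $\alpha_s=h^{-1}\int\varphi N_s$. The differentiation formula for B-splines gives $\operatorname{Lip}Q\varphi\le h^{-1}\sup_s|\alpha_s-\alpha_{s-1}|$. Each difference is at most $\|N'\|\sup|\varphi|$, and also at most $h\operatorname{Lip}\varphi$. Together with (2.3) this yields
$$\operatorname{Lip}Q\varphi\le Cb^{-1}\sup|\varphi|,\qquad\operatorname{Lip}Q\varphi\le\operatorname{Lip}\varphi,\qquad|Q\varphi-\varphi|\le\tfrac12b\operatorname{Lip}\varphi.$$
The first two assertions now follow from $\int\varphi\,Q\nu=\int Q\varphi\,d\nu$. ∎

**Lemma 2** (the bias). *For $g\in L_1$ we have $\|Qg-g\|\asymp\omega(g,b)$. Moreover, there is a number $\kappa=\kappa(w)\ge0$ such that, for $a\le b\le2a$ and $K\ge1$,*
$$\|Qg-g-\kappa\tilde g_a''\|_{(Kb)}\le CK^{-1}\omega(g,a).\tag{2.4}$$

*Proof.* Let $[x,y]$ denote the segment between $x$ and $y$. If $u,u''\in L_1$, then Taylor's formula and (2.3) give
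$$Qu(x)-u(x)=\int T(x,z)u''(z)\,dz,\qquad T(x,z)=\int Q(x,y)|y-z|\chi_{[x,y]}(z)\,dy.$$
Let $U$ be the difference of two independent variables with density $h^{-1}N(\cdot/h)$. A segment of length $|U|$ contains at most $|U|/h+1$ points of a grid with step $h$. Therefore, for $j=1,2$ and all $z$,
$$\iint Q(x,y)|x-y|^j\chi_{[x,y]}(z)\,dx\,dy\le E|U|^j(|U|+h)\le Cb^{j+1}.$$
Thus $\kappa(z)=\int T(x,z)\,dx\le Cb^2$ and $\int|x-z|T(x,z)\,dx\le Cb^3$.

The function $\kappa$ is $h$-periodic, and $\int\kappa u''=\int(Qu-u)=0$ for all $u\in C_c^\infty$. Hence $\kappa$ is constant a.e. It follows that
$$\|Qu-u\|\le Cb^2\|u''\|,\qquad\Big|\int\varphi\,(Qu-u-\kappa u'')\Big|\le Cb^3\|u''\|\operatorname{Lip}\varphi.$$
The first inequality with $u=\tilde g_b$, together with (2.2), gives $\|Qg-g\|\le C\omega(g,b)$. The second with $u=\tilde g_a$, together with Lemma 1 for $\nu=g-\tilde g_a$, gives (2.4).

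It remains to prove the lower bound. We identify a sequence on $\mathbf Z$ with the convolution operator it defines. Let $\nabla$ be the first difference, $\Delta$ the central second difference, and
$$G_s=h^{-1}\int N_0N_s=N^{(2r)}(r+s).$$
The Euler–Frobenius polynomial $\sum_sG_sz^{s+r-1}$ has $2r-2$ simple negative zeros, forming reciprocal pairs [16]. Consequently,
$$G=\prod_{j=1}^{r-1}(I+q_j\Delta),\qquad0<q_j\le\tfrac14.$$
By Poisson summation, the symbol of $G$ equals $\sum_k\big(\sin(t/2)/(t/2+\pi k)\big)^{2r}=1-rt^2/12+O(t^4)$. So $q:=\sum_jq_j=r/12$.

Each factor of $G$ is a symmetric unimodal probability sequence, and hence so is $G^m$. The symbol of $G$ lies between $0$ and $\exp\{-4q\sin^2(t/2)\}$. Therefore
$$\|\nabla G^m\|=2(G^m)_0\le\frac1\pi\int_{\mathbf R}e^{-4mqt^2/\pi^2}dt\le(mq)^{-1/2},\qquad\|\Delta G^2\|\le1/q.\tag{2.5}$$
Telescoping the product gives
$$G-I=q\Delta P,\qquad P=q^{-1}\sum_jq_j\prod_{i<j}(I+q_i\Delta).$$
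Here $P$ is a probability sequence with second moment at most $2q$. Hence $\|(I-P)v\|\le\sqrt{2q}\,\|\nabla v\|$ for $v\in\ell_1$.

Put $\beta_s=\int gN_s$, $e=\beta-G\beta$ and $v=q\Delta G^2\beta$. Since $e_s=\int(g-Qg)N_s$, we have $\|e\|\le\|g-Qg\|$. Decompose
$$v=(I-G^8)v+(I-P)G^8v+PG^8v.$$
The first term is $q\Delta G^2(I+G+\dots+G^7)e$, and the last is $-G^{10}e$. By (2.5),
$$\|v\|\le8\|e\|+\tfrac12\|v\|+\|e\|,$$
so $\|v\|\le18\|e\|$.

Finally, $Q^3g=h^{-1}\sum_s(G^2\beta)_sN_s$. Its second derivative, a measure when $r=2$, has norm at most $h^{-2}\|\Delta G^2\beta\|$. Thus
$$\omega(g,b)\le4\|g-Q^3g\|+r\|\Delta G^2\beta\|\le12\|g-Qg\|+12\|v\|\le228\|g-Qg\|.\qquad∎$$

For the next lemma put $\nu_n=\mu_n-\mu$, $D(b)=\|\nu_n\|_{(b)}$, $I_s=[sb,(s+1)b)$, and
$$\psi(p)=\min\{p,\sqrt{p/n}\},\qquad V_n(g,b)=\sum_s\psi\Big(\int_{I_s}g\Big).$$

**Lemma 3** (the random part). *Let $0\le g\in L_1$, let $k\ge1$ be an integer, and let $S$ be a Borel set. Then*

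(i) *$W(g,nb)\le V_n(g,b)\le8R_n(g,b)$ and $V_n(g,kb)\ge k^{-1/2}V_n(g,b)$;*

(ii) *$E\big\|\nu_n|_S\big\|_{(b)}\le4V_n(g,b)$ if $f\chi_S\le g$;*

(iii) *$ED(b)\ge cV_n(f,b)-Cn^{-1/2}$;*

(iv) *$R_n(f,b)\ge cn^{-2/5}$.*

*Proof.* (i) The function $\psi$ is concave, increasing and 1-Lipschitz, and $W(g,nb)=b^{-1}\int\psi(bg)$. Jensen's inequality gives $W\le V_n$. On $I_s$ we have $4b\tilde g_{2b}\ge\int_{I_s}g$. Hence
$$V_n(g,b)\le4W(\tilde g_{2b},nb)\le4W(g,nb)+8\omega(g,b).$$
The last claim follows from $\sum_{i=1}^k\psi(p_i)\le k\psi(p/k)\le\sqrt k\,\psi(p)$, where $p=\sum_ip_i$.

(ii) For $|\varphi|\le1$ and $\operatorname{Lip}\varphi\le1/b$, integration by parts gives
$$\Big|\int_{I_s\cap S}\varphi\,d\nu_n\Big|\le|\nu_n(I_s\cap S)|+b^{-1}\int_{I_s}|\nu_n([sb,x)\cap S)|\,dx.$$
Sum over $s$ and use $E|\nu_n(A)|\le2\psi(\mu(A))$.

(iii) Let $\varphi_s(x)=(1-\operatorname{dist}(x,I_s)/b)_+$ and $p_s=\mu(I_s)$. Splitting the indices modulo 3, we get $D(b)\ge\frac13\sum_s|\int\varphi_s\,d\nu_n|$. Let $Z_s=n\mu_n(I_s)$, and let $\sigma_j$ be independent random signs. By symmetrization and Khintchine's inequality,
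$$E\Big|\int\varphi_s\,d\nu_n\Big|\ge\frac1{2n}E\Big|\sum_j\sigma_j\varphi_s(X_j)\Big|-\frac{E\varphi_s(X_1)}{2\sqrt n}\ge\frac cnE\sqrt{Z_s}-\frac{E\varphi_s(X_1)}{2\sqrt n}.$$
Hölder's inequality gives
$$E\sqrt{Z_s}\ge\frac{(EZ_s)^{3/2}}{(EZ_s^2)^{1/2}}\ge\frac{np_s}{\sqrt{1+np_s}}\ge\frac{n\psi(p_s)}{\sqrt2}.$$
Since $\sum_s\varphi_s=2$, the assertion follows.

(iv) Let $\omega=\omega(f,b)$ and $p_*=\max_sp_s$. We have $\|\Delta p\|\le\omega$, and so $|p_s-p_{s-1}|\le\omega$ for all $s$. In particular $\omega>0$, and
$$1\ge\sum_{j\ge0}(p_*-j\omega)_+\ge p_*^2/(2\omega).$$
If $\omega\le n^{-2/5}$, then $V_n(f,b)\ge\min\{1,(np_*)^{-1/2}\}\ge cn^{-2/5}$, and (i) applies. Otherwise there is nothing to prove. ∎

**Lemma 4.** *For every density $f$ there is $B>0$ such that $J_n(w)\ge1/8$ for every sample whenever $b\notin[B/(32n),\,CB]$.*

*Proof.* The function $a\mapsto\sup_{|t|\le a}\|f(\cdot+t)-f\|$ increases continuously from 0 to 2. Let $B$ be a point where it equals 1. By Lemma 1, $1\le2J_n(w)+CB/b$. This settles the case of large $b$.

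Let $b<B/(32n)$, and suppose that $J_n(w)<1/8$. Put $A=\bigcup_j[X_j-2b,X_j+2b]$. By (2.3), $\int_Af_{n,w}\ge15/16$, so $\mu(A)\ge13/16$. The average of $\mu(A+t)$ over $t\in[0,B]$ is at most $4nb/B<1/8$. For some such $t$ we therefore have $\|f(\cdot+t)-f\|\ge2(13/16-1/8)>1$, a contradiction. ∎

## 3. Proof of Theorem B

We use McDiarmid's inequality [14] in the following form. If changing one observation changes $F$ by at most $2/n$, then
$$\Pr\{|F-EF|>\tau\}\le2\exp\{-n\tau^2/2\}.\tag{3.1}$$

Lemmas 1 and 2 give
$$c\,\omega(f,b)-CD(b)\le J_n(w)\le C\omega(f,b)+CD(b).\tag{3.2}$$
With Lemma 3 this proves the upper bound in (i).

If $b$ lies outside the interval of Lemma 4, then $1/8\le J_n(w)\le2$. The upper bound just proved gives $c\le R_n(f,b)\le5$, so the inequalities in (ii) hold surely for such $w$. The remaining values of $b$ are covered by intervals $[a,2a)$, where $a$ runs over a nonrandom set $\mathcal A$ of at most $C\log(en)$ points.

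Let $K$ be a positive integer, to be chosen as an absolute constant. For $a\in\mathcal A$ take $\varphi_a$ with $|\varphi_a|\le1$, $\operatorname{Lip}\varphi_a\le1/(2Ka)$ and
$$\int\varphi_a\tilde f_a''=\|\tilde f_a''\|_{(2Ka)}.$$
Such a function exists by the Arzelà–Ascoli theorem. Let $\Omega_\tau$ be the event that, for all $a\in\mathcal A$,
$$|D(a)-ED(a)|\le\tau,\qquad|D(2Ka)-ED(2Ka)|\le\tau,\qquad\Big|\int\varphi_a\,d\nu_n\Big|\le\tau.$$
By (3.1), $\Pr(\Omega_\tau^c)\le C\log(en)\exp\{-n\tau^2/2\}$.

Suppose that $\Omega_\tau$ occurs, and let $w$ be any parameter with $b\in[a,2a)$, $a\in\mathcal A$. Write $J=J_n(w)$, $\omega=\omega(f,a)$ and $V=V_n(f,a)$. Then $\omega+V\asymp R_n(f,b)$ and $D(b)\le D(a)\le4V+\tau$. So (3.2) gives
$$c_1\omega-C_1(V+\tau)\le J\le C(\omega+V+\tau).\tag{3.3}$$

We must still exclude the possibility that some $w$ makes the bias cancel the random part. Write
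$$f_{n,w}-f=(\nu_n+\kappa\tilde f_a'')+(Q\nu_n-\nu_n)+(Qf-f-\kappa\tilde f_a'').$$
Since $2Ka\ge Kb$, Lemma 1 and (2.4) give
$$J\ge\|\nu_n+\kappa\tilde f_a''\|_{(2Ka)}-CK^{-1}(\omega+V+\tau).$$
The norm on the right involves $w$ only through the scalar $\kappa$. Testing against $\varphi_a$ shows that it is at least $\kappa\|\tilde f_a''\|_{(2Ka)}-\tau$. By the triangle inequality it is also at least $D(2Ka)-\kappa\|\tilde f_a''\|_{(2Ka)}$. Hence it is at least $(D(2Ka)-\tau)/2$, whatever the value of $\kappa$. By Lemma 3(i) and (iii),
$$J\ge c_2K^{-1/2}V-C_2K^{-1}(\omega+V)-C(\tau+n^{-1/2}),\tag{3.4}$$
where the constants do not depend on $K$.

Add to (3.4) the left inequality of (3.3), multiplied by $c_2K^{-1/2}/(2C_1)$. This gives
$$CJ\ge(c_3K^{-1/2}-C_2K^{-1})(\omega+V)-C(\tau+n^{-1/2}).$$
Fix $K$ so that the first bracket is positive. Then, on $\Omega_\tau$ and for all $w$,
$$cR_n(f,b)-C(\tau+n^{-1/2})\le J_n(w)\le C(R_n(f,b)+\tau).$$

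Take $\tau=\varepsilon(t+n^{-2/5})$ with a small absolute $\varepsilon$. By Lemma 3(iv), the terms $\varepsilon n^{-2/5}$ and $n^{-1/2}$ are absorbed by $R_n(f,b)$ once $n$ exceeds an absolute constant $n_0$. This proves (ii) for $n>n_0$. For $n\le n_0$, assertion (ii) is trivial when $t\ge5$, and it is vacuous for $t<5$ if $C$ is large enough.

Part (ii) with $t=0$ gives the lower bound in (i) for $n\ge n_1$, where $n_1$ is an absolute constant. For $n<n_1$, the measure $\mu_{n_1}$ is the average of the empirical measures of its subsamples of size $n$. By convexity,
$$EJ_n(w)\ge EJ_{n_1}(w)\ge cn_1^{-2/5}\ge c'R_n(f,b).\qquad∎$$

*Proof of the Corollary.* The exceptional probabilities in Theorem B(ii) with $t=0$ are summable. This gives (i).

The function $\omega(f,\cdot)$ is positive and nondecreasing, and tends to zero at $0$. The function $W(f,\cdot)$ is positive and nonincreasing, and tends to zero at infinity. Thus $R_n(f,b)$ is small if and only if $b+(nb)^{-1}$ is small, with thresholds independent of $n$. This gives (ii).

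For nonrandom $w_n$ the numbers $R_n(f,b_n)$ are nonrandom, so the three modes coincide. The tail bound is Theorem B(ii) with $t=\varepsilon\varepsilon_n/2$. ∎

## 4. Proof of Theorem C

In this section $r$ is fixed, constants may depend on $r$, and we write $Q_{h,\theta}$ for $Q_w$. We have
$$Q_{h,\theta}(x,y)=h^{-1}Q_{1,0}(x/h-\theta,\,y/h-\theta),$$
and $Q_{1,0}$ is Lipschitz. With (1.1) this gives, for $h/2\le h'\le2h$,
$$\|Q_{h,\theta}(\cdot,y)-Q_{h',\theta'}(\cdot,y)\|\le C\big[(1+|y|/h)\,|h'/h-1|+|\theta-\theta'|\big].\tag{4.1}$$

*Proof of* (i). Here constants may also depend on $f$.

If $h\le n^{-2}$, then $f_{n,w}$ is carried by a set of measure at most $2r/n$. If $h\ge n$, then $f_{n,w}\le1/n$. In both cases $J_n(w)=2-2\int\min\{f_{n,w},f\}$ tends to 2, uniformly in $w$ and in the sample. So we may assume that $n^{-2}\le h\le n$ and $0\le\theta\le1$.

Put $T_k=2^k\log^2n$ and
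$$S_0=\{|x|\le e^{T_0}\},\qquad S_k=\{e^{T_{k-1}}<|x|\le e^{T_k}\},\qquad J^k(w)=\int_{S_k}|f_{n,w}-f|.$$
Let $S_k^*$ be the $rn$-neighbourhood of $S_k$, and let $p_k=\mu(S_k^*)$. For large $n$ and all $k\ge1$, the tail assumption gives $p_k\le CT_k^{-2/3}$.

Deleting the $j$-th summand of $f_{n,w}$ changes $J^k(w)$ by at most $n^{-1}\chi_{S_k^*}(X_j)$. Hence the Doob martingale of $J^k(w)$ has increments bounded by $M=2/n$, and its conditional variances sum to at most $v=p_k/n$. Freedman's inequality [11] bounds the probability of a deviation larger than $t$ by $2\exp\{-t^2/(2v+2Mt/3)\}$.

By (4.1), there is a nonrandom set of at most $e^{CT_k}$ pairs $(h,\theta)$ that approximates every $J^k(w)$ within $1/n$, for all samples. A union bound shows that, with probability at least $1-2e^{-T_k}$,
$$\sup_w|J^k(w)-EJ^k(w)|\le C\big(\sqrt{p_kT_k/n}+T_k/n\big).\tag{4.2}$$
The exceptional probabilities are summable over $k$ and $n$. For $k=0$ the right-hand side is $o(n^{-2/5})$.

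Let $k_*$ be the first index with $T_k\ge n^{3/5}$. The sum of the right-hand sides of (4.2) over $1\le k\le k_*$ is at most
$$C\big(T_{k_*}^{1/6}n^{-1/2}+T_{k_*}/n\big)\le Cn^{-2/5}.$$
The error on $\{|x|>e^{T_{k_*}}\}$ is at most $\mu_n(A)+\mu(A)$, where $A$ is the $rn$-neighbourhood of this set. Here $\mu(A)\le Cn^{-2/5}$. By Bernstein's inequality, $\mu_n(A)\le Cn^{-2/5}$ outside an event of probability $\exp\{-cn^{3/5}\}$. Altogether, outside events with summable probabilities,
$$\sup_w|J_n(w)-EJ_n(w)|\le Cn^{-2/5}.$$
If $n^{2/5}\inf_bR_n(f,b)\to\infty$, Theorem B(i) finishes the proof.

In the opposite case, $R_n(f,b_n)\le Cn^{-2/5}$ for some $b_n$ along a subsequence. By (2.1),
$$\omega(f,b)\ge c\min\{1,b^2\},\qquad W(f,\lambda)\ge c\min\{1,\lambda^{-1/2}\}.\tag{4.3}$$
Thus $b_n\asymp n^{-1/5}$ along that subsequence. By (2.2) the norms $\|\tilde f_{b_n}''\|$ are bounded, so $f''$ is a finite measure, and then $f'\in L_1$. Also
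$$\int\min\{\sqrt{nb_n}\,f,\sqrt f\}=\sqrt{nb_n}\,W(f,nb_n)\le C,$$
so $\int\sqrt f<\infty$.

Return to the full sequence of $n$. Let $\zeta$ be smooth, with $0\le\zeta\le1$, $\zeta(x)=0$ for $|x|\le1/4$ and $\zeta(x)=1$ for $|x|\ge1/2$. Put $g_n(x)=f(x)\zeta(xe^{-T_0})$. Then
$$\alpha_n:=\|g_n\|+\|g_n''\|+\int\sqrt{g_n}\to0.$$
By (4.3), $R_n(g_n,b)\le C\alpha_nR_n(f,b)$ for all $b$.

Let $S=\{|x|\ge e^{T_0}/2\}$. Outside $S_0$ we have $f_{n,w}-f=Qg_n-g_n+Q(\nu_n|_S)$. By Lemmas 1 and 2,
$$\int_{S_0^c}|f_{n,w}-f|\le C\omega(g_n,b)+C\big\|\nu_n|_S\big\|_{(b)}.$$
Apply Lemma 3(ii), and apply (3.1) with $\tau=n^{-9/20}$ at the $O(\log n)$ relevant dyadic scales. Outside events with summable probabilities, the last integral and its mean are at most
$$C\alpha_nR_n(f,b)+Cn^{-9/20}$$
for all $w$. By Lemma 3(iv), this is $o(R_n(f,b))$ uniformly in $w$. Combining it with (4.2) for $k=0$ and with Theorem B(i) completes the proof. ∎

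*Proof of* (ii). We place many small bumps so far apart that a tiny change of $h$ can adjust the position of the grid at each bump separately.

*One bump.* Let $\phi$ be a $C^\infty$ density that is positive on $(0,1)$ and zero elsewhere, and put $\phi_\eta=\eta^{-1}\phi(\cdot/\eta)$. For a finite set $\xi\subset[0,\eta]$ define
$$\ell(\xi,h,\vartheta)=\Big\|\sum_{y\in\xi}Q_{h,\vartheta}(\cdot,y)-\phi_\eta\Big\|.$$
Then $\ell(\emptyset,h,\vartheta)=1$. As $\eta\to0$, uniformly in $y\in[0,\eta]$,
$$\ell(\{y\},1,\vartheta)=2-2\eta\int_0^1\min\{Q_{1,\vartheta}(\eta z,y),\phi(z)/\eta\}\,dz=2-2\eta\big(Q_{1,\vartheta}(0,0)+o(1)\big).$$
On $(0,1)$, the function $\vartheta\mapsto Q_{1,\vartheta}(0,0)=\sum_sN(s-\vartheta)^2$ is a polynomial of exact degree $2r-2$, so it is not constant. Hence we can fix $\eta\le1$, shifts $\vartheta_0,\vartheta_1$ and $\gamma>0$ such that $d(\xi)=\ell(\xi,1,\vartheta_1)-\ell(\xi,1,\vartheta_0)$ satisfies
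$$d(\emptyset)=0,\qquad d(\{y\})\ge\gamma\quad\text{for all }y\in[0,\eta].\tag{4.4}$$

*The density.* Let $\Lambda\ge2$ be a large integer depending only on $r$, to be specified at the end. We choose positive integers $A_k$ and fifth powers $n_k$ inductively, and put
$$h_k=n_k^{-1/5},\qquad m_k=A_kn_k^{3/5},\qquad\rho_k=m_k/n_k,\qquad x_{k,i}=h_k\Lambda^{m_k+i},$$
$$g_k(x)=\frac1{n_kh_k}\sum_{i=1}^{m_k}\phi_\eta\Big(\frac{x-x_{k,i}}{h_k}\Big),\qquad f=\Big(1-\sum_k\rho_k\Big)\phi+\sum_kg_k.$$

For $0\le g\in C_c^2$ we have $R_n(g,b)\le b^2\|g''\|+(nb)^{-1/2}\int\sqrt g$. So there is a number $H_k$, determined by the stages before $k$, such that
$$R_n(\phi,b)+\sum_{l<k}R_n(g_l,b)\le H_kn^{-2/5}\qquad\text{whenever }\tfrac12n^{-1/5}\le b/\sqrt r\le n^{-1/5}.$$
Take $A_k\ge kH_k$. Fix $t_0\ge1$ with $L(t_0)\ge1$, and put $\rho_0=1$. Then take $n_k$ so large that:

(a) $\rho_k\le\rho_{k-1}/(2k)$;

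(b) the bumps of $g_k$ lie to the right of $\phi$ and of all earlier bumps, at distance more than $2r$ from these and from one another;

(c) $2\rho_k\le L(t)t^{-2/3}$ for $t_0\le t\le t_k:=3m_k\log\Lambda$.

Condition (c) can be met because $\rho_kt_k^{2/3}=A_k^{5/3}(3\log\Lambda)^{2/3}$ does not depend on $n_k$, while $L(t)\to\infty$ and $\rho_k\to0$ as $n_k\to\infty$.

Now $f$ is a bounded $C^\infty$ density, and $g_k$ vanishes beyond $e^{t_k}$. Given $t\ge t_0$, let $k\ge1$ be the first index with $t_k\ge t$. Then
$$\Pr\{\log|X_1|>t\}\le\sum_{l\ge k}\rho_l\le2\rho_k\le L(t)t^{-2/3}.$$

*The windows.* Fix $k$ and write $n,m,\rho,x_i$ for $n_k,m_k,\rho_k,x_{k,i}$. Given $\sigma\in\{0,1\}^m$, choose digits $j_i\in\{0,\dots,\Lambda-1\}$ such that $j_i/\Lambda$ is within $1/\Lambda$ of $\theta-\vartheta_{\sigma_i}$ modulo 1. Put
$$u=1+\sum_{i=1}^mj_i\Lambda^{-m-i-1},\qquad h_\sigma=h_k/u\in[h_k/2,h_k].$$
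Then $0\le u-1\le1/\Lambda$, and $x_i/h_\sigma=\Lambda^{m+i}u$ is within $1/\Lambda$ of $j_i/\Lambda$ modulo 1. In the coordinate $(x-x_i)/h_k$, the knots $(s+\theta)h_\sigma$ therefore have step $1/u$ and a shift within $2/\Lambda$ of $\vartheta_{\sigma_i}$ modulo 1.

Let $\xi_i$ be the set of observations in the $i$-th bump, written in this coordinate. Let $S$ be the complement of the support of $g_k$. By (b) and (1.1), the error splits into the contributions of the $m$ bumps and the term $\|Q(\mu_n|_S)-f\chi_S\|$. By Lemmas 1 and 2, for all $h\in[h_k/2,h_k]$ this term is at most
$$Y=C\omega(f\chi_S,h_k\sqrt r)+C\big\|\nu_n|_S\big\|_{(h_k\sqrt r/2)}.$$
Lemma 3, the choice of $A_k$ and (a) give
$$EY\le C\Big(H_kn^{-2/5}+\sum_{l>k}\rho_l\Big)\le C\rho/k.$$
Using (4.1), we obtain for all $\sigma$
$$\Big|J_n(r,h_\sigma,\theta)-\frac1n\sum_{i=1}^m\ell(\xi_i,1,\vartheta_{\sigma_i})\Big|\le Y':=Y+C_3\Lambda^{-1}\mu_n(S^c),\tag{4.5}$$
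where $C_3$ depends only on $r$. Also $EJ_n(r,h_\sigma,\theta)\le2\rho+EY\le3\rho$ for large $k$.

For each nonrandom $\sigma$ define $Z(\sigma)=J_n(r,h_\sigma,\theta)-EJ_n(r,h_\sigma,\theta)$. Let $\bar d=Ed(\xi_i)$, which does not depend on $i$. Given the sample, take $\sigma_i=1$ exactly when $d(\xi_i)>\bar d$, and put $\sigma_i'=1-\sigma_i$. By (4.5),
$$Z(\sigma)-Z(\sigma')\ge\frac1n\sum_{i=1}^m|d(\xi_i)-\bar d|-2(Y'+EY').\tag{4.6}$$

Each bump has probability $1/n$. As $k\to\infty$, the counts in any two bumps converge jointly to independent Poisson variables with mean one. By Chebyshev's inequality, with probability tending to one, at least $m/3$ bumps are empty, at least $m/3$ contain exactly one observation, and $\mu_n(S^c)\le2\rho$. By (4.4), $|d(\xi_i)-\bar d|\ge\gamma/2$ throughout one of these two groups. The first term on the right of (4.6) is then at least $\gamma\rho/6$.

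Choose $\Lambda$ so that $3C_3/\Lambda\le\gamma/48$. By Markov's inequality for $Y$, we have $Y'+EY'\le\gamma\rho/24$ with probability tending to one. On the intersection of these events, one of $|Z(\sigma)|$ and $|Z(\sigma')|$ is at least $\gamma\rho/24$. The corresponding mean error is at most $3\rho$, so (ii) holds with $c_r=\gamma/72$. ∎
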